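# Optimal Spectrum Scanning When the Invader Can Split His Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scanning game of Garnaev, Trappe and Kung, a Scanner inspects a band of width $x$ in a unit spectrum, and an Invader occupies one band of width $y$. We ask what changes if the Invader may divide his width among any finite number of pieces. For one scan and $x+y<1$ we solve the game exactly. Its value is $\lfloor m(x+y)\rfloor/m$, where $m$ is the least positive integer for which $m(x+y)$ has fractional part below $x$, and two pieces always suffice. For a fixed number $k\ge2$ of scans and fixed $y$, we find the value up to $O(x)$ as $x\to0$ and show that the Invader needs on the order of $x^{-1/2}$ pieces. For $k\to\infty$ with $kx=\xi$ and $ky=\eta$, the escape probability tends to $\max_l(1-\xi-\eta/l)_+^l$, provided that $\xi\le0.042$ or $\xi+\eta\le1/e$. Some restriction of this kind is necessary. In this limit, with fixed $\xi\le0.042$, a linear reward and no intrusion cost, the Invader's best width drops by explicit jumps as the fine grows.

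## I. Introduction

Cognitive radio lets secondary users work in idle parts of licensed spectrum. It also lets an unauthorized user do so, and a network provider who cannot watch all frequencies at once must decide where to look. Garnaev, Trappe and Kung [1] modeled this as a game between a Scanner and an Invader. They showed that uniform tilings are optimal for fixed widths, and then studied the choice of widths using the linearized detection probability $x+y$. Uncertainty about the Invader's characteristics was added in [2].

Related problems appear in the theory of geometric games [3]. In ambush games, one or several intervals are laid against a point infiltrator [4] or an infiltrator of positive width [5]. Baston, Bostock and Ferguson [6] solved the Number Hides Game, including variants in which one player's set need not be consecutive. Their payoff is the size of the overlap, which is additive over the set. In scanning, any overlap gives the Invader away.

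However, the Invader of [1], [2], [5] always occupies an interval, while a multicarrier radio can transmit on several separated bands. The tiling of [1] leaves gaps of width $y$, so an Invader who uses two such gaps is never detected. To our knowledge, the game against a splitting Invader has not been studied. We solve it exactly for one scan and asymptotically in two regimes with several scans.

Three known constructions enter the solution.

- The Invader's one-scan strategy adapts McNaughton's wrap-around rule [7]. The width $x$ acts like the header in bin packing with fragmentation [8].
- The Scanner's one-scan strategy uses Gomory's mixed-integer function [9].
- With many scans, the Scanner uses Shearer's point process [10], in the form constructed by Hofer-Temmel [11]. This process is known to minimize avoidance probabilities among processes of the same intensity and dependence range. Here it is compared with all scanning strategies.

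The paper is arranged as follows. Section II formulates the game. Section III solves it for one scan, and Section IV treats several scans and the effect of the fine. Section V gives numerical illustrations and Section VI a discussion. The proofs are in Section VII.

## II. Formulation of the Scanning Problem with a Split Band

The protected spectrum is $[0,1]$, and $x,y>0$ satisfy $x+y<1$. The Scanner selects $k$ closed bands of width $x$ in $[0,1]$. Simultaneously, the Invader selects a *mask* $A\subset[0,1]$, that is, a finite union of closed intervals of total length $|A|=y$. The components of $A$ are its *pieces*.

The Scanner gets $1$ if one of his bands meets $A$, and $0$ otherwise. The game is zero-sum. The $k$ scans may come from $k$ receivers, or from $k$ time slots during which the mask stays fixed.

Let $P_k(x,y)$ be the maxmin detection probability in mixed strategies. Each upper bound below comes from a single mixed strategy of the Invader, so all our estimates also hold for the minmax.

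For comparison, Theorem 1 of [1] says that with one scan and one piece the value is
$$P^c(x,y)=\left\lceil\frac{1-y}{x+y}\right\rceil^{-1}.$$
We write $\{t\}$ for the fractional part of $t$, and $t_+=\max(t,0)$.

## III. Equilibrium Strategies for One Scan

Put $\sigma=x+y$ and
$$m=\min\{j\ge1:\{j\sigma\}<x\},\qquad n=\lfloor m\sigma\rfloor,\qquad\delta=m\sigma-n.\tag{1}$$
The minimum exists, since the sequence $\{j\sigma\}$ either contains $0$ or is dense in $[0,1]$. From $x<\sigma<1$ we get $1\le n<m$. Also $\gcd(m,n)=1$, since dividing by a common factor would contradict minimality. The fraction $n/m$ is a best approximation to $\sigma$ from below.

Let $u\in\{1,\dots,m-1\}$ satisfy $un\equiv1\pmod m$. Let $\pi$ be the $m$-periodic function on the integers given by
$$\pi(p)=\min\Big\{\frac pu,\ \frac{m-p}{m-u}\Big\},\qquad0\le p\le m.$$

**Theorem 1.** *The one-scan game has the value*
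$$P_1(x,y)=n/m.$$

*An optimal strategy for the Invader is as follows. He places $m$ equally spaced intervals of length $y$ in $[0,n]$, the first starting at $0$ and the last ending at $n$. He chooses one uniformly, cuts it at the integers, and shifts the parts by integers into $[0,1]$. The resulting mask has at most two pieces.*

*An optimal strategy for the Scanner is to choose $i\in\{1,\dots,m\}$ uniformly and then act as follows.*

*(a) If $x<1/m$, he places his band uniformly inside the cell $[(i-1)/m,\ i/m]$.*

*(b) If $x\ge1/m$, he scans $B_i=[r(i)-x,\ r(i)]$, where*
$$r(i)=\frac im+\Big(x-\frac1m\Big)\pi(iu).\tag{2}$$

The theorem has three direct consequences.

First, splitting strictly helps the Invader if and only if $n\ge2$. For $n=1$ the optimal masks are intervals. For $n\ge2$ the value is not the reciprocal of an integer, so it differs from $P^c$.

Second, every reduced fraction $n/m\in(0,1)$ occurs as a value: take $x<1/m$ and $y=n/m-x$.

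Third, since $0\le\sigma-P_1=\delta/m<xP_1$,
$$\frac{x+y}{1+x}<P_1(x,y)\le x+y.$$
So against a splitting Invader, the linearization used in [1] is accurate within a factor $1+x$, whatever $y$ is. This is false for a contiguous Invader, since $P^c(x,1/2)=1$ for arbitrarily small $x$.

## IV. Strategies for Several Scans

With several scans, the Invader faces a new trade-off. Each extra piece exposes him to an extra range $x$ of scan positions. But with few pieces, the Scanner gains by keeping his scans apart, so that they rarely hit the same piece.

### A. A fixed number of narrow scans

**Theorem 2.** *Fix $k\ge2$ and $y\in(0,1)$, and put*
$$q=1-y,\qquad h=\sqrt{\frac{2qx}{k-1}}.$$
*As $x\to0$ the following hold, with implied constants depending only on $k$ and $y$.*

*(a) We have*
$$P_k(x,y)=1-q^k+k(k-1)\,y\,q^{k-1}h+O(x).\tag{3}$$
*The Invader attains this estimate using $O(x^{-1/2})$ pieces.*

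*(b) Against masks with at most $yq/(4h)$ pieces, the Scanner can guarantee detection with probability at least*
$$1-q^k+2k(k-1)\,y\,q^{k-1}h-O(x).$$

Thus two pieces suffice against one scan, while against two scans the number needed already has order $x^{-1/2}$.

### B. Many scans

Now let $x=\xi/k$ and $y=\eta/k$, where $0<\xi<1$ and $\eta>0$ are fixed. Here $\xi$ is the total width scanned. Put
$$Q_k=1-P_k(\xi/k,\eta/k),\qquad\Phi(\xi,\eta)=\max_{l=1,2,\dots}\Big(1-\xi-\frac\eta l\Big)_+^l,$$
$$\xi_0=\big(1-\sqrt{1-1/e}\,\big)^2=0.0420\ldots$$

**Theorem 3.** *(a) For all such $\xi,\eta$ we have $\liminf_{k\to\infty}Q_k\ge\Phi(\xi,\eta)$. The Invader achieves this by placing $l$ equal pieces independently.*

*(b) If $\xi\le\xi_0$, or if $\xi+\eta\le1/e$, then*
$$\lim_{k\to\infty}Q_k=\Phi(\xi,\eta).$$
*The Scanner achieves this with a strategy that does not depend on $y$.*

*(c) If $\xi=1-\varepsilon$ and $\eta=\varepsilon$ with $0<\varepsilon<1/10$, then $\liminf Q_k\ge\varepsilon/40>\Phi(\xi,\eta)$.*

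In (b) the Scanner draws candidate frequencies from a Poisson process of intensity about $ek$. He scans at those that have no other candidate within about $1/(ek)$ to their left.

### C. The Invader's best response to the fine

As in [1], let the Invader earn $Uy$ if undetected and pay a fine $F$ otherwise. We take his intrusion cost to be zero, fix $\xi\le\xi_0$, and write $F=Uf/k$. By Theorem 3(b), his payoff in units of $U/k$ tends to
$$w(\eta)=(\eta+f)\,\Phi(\xi,\eta)-f.\tag{4}$$

**Theorem 4.** *For each $j\ge1$, the equation*
$$\Big(1-\xi-\frac\eta j\Big)^j=\Big(1-\xi-\frac\eta{j+1}\Big)^{j+1}$$
*has a unique root $\eta_j$ in $(0,j(1-\xi))$, and $\eta_1<\eta_2<\cdots$.*

*Let $0\le f<1-\xi$ and $\zeta=1-\xi-f$. The limit payoff (4) has its unique maximum over $\eta>0$ at*
$$\eta=\frac{l}{l+1}\,\zeta,\qquad\text{where}\quad l=\begin{cases}1,&\zeta<\eta_2,\\ j,&\eta_j<\zeta<\eta_{j+1},\ j\ge2,\end{cases}$$
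*and the Invader then uses $l$ pieces.*

So when $f$ rises through a positive threshold $1-\xi-\eta_j$ with $j\ge2$, the Invader gives up one of his $j$ pieces, and his total width falls at once by the fraction $1/j^2$. These jumps occur with the Scanner's width held fixed and without linearizing the detection probability.

## V. Numerical Illustrations

*One scan.* For $x=0.06$ and $y=0.35$, the fractional parts in (1) are $0.41,\ 0.82,\ 0.23,\ 0.64,\ 0.05$. Hence splitting lowers the value from $1/2$ to $2/5$. The five masks are
$$[0,0.35],\quad[0.4125,0.7625],\quad[0.825,1]\cup[0,0.175],\quad[0.2375,0.5875],\quad[0.65,1].$$
For $x=0.26$ and $y=0.16$ the value is again $2/5$. Now case (b) applies, and the Scanner's bands are
$$[0,0.26],\quad[0.16,0.42],\quad[0.37,0.63],\quad[0.58,0.84],\quad[0.74,1].$$

*Two scans.* For $x=10^{-4}$ and $y=0.35$, two scans detect a contiguous Invader with certainty. Against a splitting Invader, the explicit terms of (3) give $0.5775+0.0052$. The masks constructed in the proof have about $20$ pieces.

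*Many scans.* For $\xi=0.01$ and $\eta=1$, the Invader uses $8$ pieces and escapes with limiting probability $0.313$. Independent uniform scans would allow $e^{-1.01}\approx0.364$. For the same $\xi$, the three largest thresholds of the fine are approximately as follows.

| Fine $f$ | Pieces | Width $\eta$ |
|---|---|---|
| 0.418 | $4\to3$ | $0.458\to0.429$ |
| 0.547 | $3\to2$ | $0.332\to0.295$ |
| 0.677 | $2\to1$ | $0.209\to0.157$ |

## VI. Discussion

We have shown that the right scanning strategy depends on whether the Invader's radio can split its band. A tiling that is optimal against an interval can fail completely against two pieces. With one scan, the repair is exact and is governed by rational approximation of $x+y$. With several scans, the strategies found here keep the scans a minimum distance apart and leave distant scans independent or nearly so.

Our results for $k\ge2$ are asymptotic. We have not determined the full region in which the limit equals $\Phi$. Theorem 4 gives the Invader's best response only, and an equilibrium in both widths remains to be found.

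## VII. Appendix

### A. Proof of Theorem 1

*The Invader's guarantee.* The $m$ intervals in $[0,n]$ are separated by gaps of length
$$\frac{n-my}{m-1}=\frac{mx-\delta}{m-1}>x.$$
Since $y<1$, each interval gives a mask of length $y$ with at most two pieces. A band $B$ meets this mask only if one of $B,B+1,\dots,B+n-1$ meets the original interval. Each of these $n$ translates meets at most one of the intervals. So the detection probability is at most $n/m$.

*The Scanner's guarantee in case (a).* Put $b=1/m-x>0$, and let $a_i$ be the length of the part of $A$ in cell $i$. The admissible left endpoints in this cell fill an interval of length $b$. Let $S$ be the set of those for which the band misses $A$.

If $S\ne\emptyset$, then $S+[0,x]$ lies in the cell, avoids $A$, and has length at least $|S|+x$. Hence $|S|\le b-a_i$. In every case, the detection probability given $i$ is therefore at least $\min(1,a_i/b)$.

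It remains to show that $\sum_i\min(1,a_i/b)\ge n$. Suppose that exactly $p$ cells have $a_i\ge b$. If $p\ge n$ we are done. Otherwise, the part of $A$ in the other cells has length at least
$$y-\frac pm\ge\frac{n-p}m-x\ge(n-p)b.$$
These cells then contribute at least $n-p$ to the sum.

*The Scanner's guarantee in case (b).* Put $\tau=x-1/m\ge0$. The number $u\sigma$ differs from $(1+u\delta)/m$ by an integer. Since $u<m$, minimality in (1) gives $x\le\{u\sigma\}\le(1+u\delta)/m$. Using also $\delta<x=\tau+1/m$, we obtain
$$\frac\tau u\le\frac\delta m,\qquad\frac{\tau(m-u)}u<\frac1m.\tag{5}$$

We need two properties of $\pi$. First, $\pi(p)$ is the minimum of
$$\max\{p'/u,\ -p'/(m-u)\}$$
over the integers $p'\equiv p\pmod m$. The displayed expression is subadditive in $p'$, so $\pi$ is subadditive. Second, $\pi(p)+\pi(u-p)=1$, as one checks separately for $0\le p\le u$ and for $u\le p\le m$.

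Define $r(i)$ by (2) for all integers $i$. Then $r$ is subadditive, and
$$r(0)=0,\quad r(1)=x,\quad r(m)=1,\quad r(m+1)=1+x,\quad r(i+1)+r(-i)=x.$$
Therefore the function
$$\varphi(i)=r(i+1)-x=-r(-i)$$
is superadditive, with $\varphi(0)=0$. By (5) and $\pi(nu)=\pi(1)=1/u$,
$$\varphi(1)\ge\frac1m-\frac{\tau(m-u)}u>0,\qquad\varphi(n-1)=\frac nm+\frac\tau u-x\le y.$$
Since $\varphi(i+1)\ge\varphi(i)+\varphi(1)$, both $\varphi$ and $r$ are increasing. In particular, $B_1,\dots,B_m\subset[0,1]$.

We claim that every mask meets at least $n$ of these bands. Suppose that $A$ meets at most $n-1$. List the indices of the missed bands, together with $0$ and $m+1$, as
$$0=i_0<i_1<\dots<i_s=m+1.$$
Then $\sum_j(i_j-i_{j-1}-1)\le n-1$.

Let $G$ be the complement in $[0,1]$ of the missed bands. Apart from the points $0$ and $1$, it is the union of the possibly empty gaps $\big(r(i_{j-1}),\ r(i_j)-x\big)$. By subadditivity of $r$, the $j$th gap has length at most $\varphi(i_j-i_{j-1}-1)$. Hence
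$$|G|\le\sum_j\varphi(i_j-i_{j-1}-1)\le\varphi(n-1)\le y.$$

The set $G$ is a proper, relatively open subset of $[0,1]$, and it contains the nonempty compact set $A$. By connectedness of $[0,1]$, the relatively open set $G\setminus A$ is nonempty, so it has positive length. Thus $|A|<y$, a contradiction. ∎

### B. Proof of Theorem 2

Write $\kappa=\binom k2$. Note that $h^2$ and $x$ have the same order.

*The Invader's guarantee.* Put $N=\lceil1/h\rceil$, $K=\lfloor Ny\rfloor$ and $\beta=K/N$. The mask is built in three steps.

1. Divide $[0,1]$ into $N$ equal closed cells, and choose $K$ of them uniformly. Let $R$ be the number of maximal runs of chosen cells.
2. Trim $(x+x^2)/2$ from both ends of each run, which is possible for small $x$. The resulting set $A_0$ has length $y-d$, where $d=y-\beta+(x+x^2)R$.
3. Join the components of $[0,1]\setminus A_0$ end to end into a circle, of length $q+d$. Choose a uniformly placed arc of length $d$, and add to $A_0$ the closure of the corresponding subset of $[0,1]$.

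The result is a mask with $O(N)$ pieces.

Fix the Scanner's bands, and fix $k$ distinct cells whose union contains all their midpoints. Let $E$ be the event that none of these cells is chosen. Since $0\le y-\beta<1/N$,
$$\Pr(E)=\prod_{j=0}^{k-1}\frac{N-K-j}{N-j}=q^k\Big(1+\frac{k(y-\beta)}q-\frac{\kappa y}{qN}+O(N^{-2})\Big).\tag{6}$$
Given $E$, for all but at most $2k+1$ indices $i$, a run starts at cell $i$ with probability
$$\frac{K(N-k-K)}{(N-k)(N-k-1)}=yq+O(1/N).$$
So $\mathbb E[R\mid E]=Nyq+O(1)$.

On $E$, every band misses $A_0$ and becomes an arc of length $x$ on the circle of step 3. It meets the added set with probability at most $(x+d)/q$. By the union bound,
$$\Pr(\text{escape}\mid E)\ge1-\frac{k(y-\beta)}q-kyNx-O(x).\tag{7}$$

When (6) and (7) are multiplied, the first-order terms in $y-\beta$ cancel. Each of $\kappa y/(qN)$ and $kyNx$ equals $\kappa yh/q+O(x)$. Therefore, uniformly in the Scanner's bands,
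$$\Pr(\text{escape})\ge q^k-2\kappa yq^{k-1}h-O(x).\tag{8}$$

*The Scanner's guarantee.* Let $H\in\{h,4h\}$. Take independent uniform points $s_1,\dots,s_k$ on the circle $\mathbb R/\mathbb Z=[0,1)$, and condition on all their pairwise distances being at least $H$. The $i$th band has left endpoint $\min(s_i,1-x)$. Each $s_i$ is still uniform, so the probability that some $s_i$ exceeds $1-x$ is at most $kx$.

Fix a mask with $L$ pieces and view it on the circle. Let $C$ be the set of $s$ for which the arc $[s,s+x]$ misses it, and put $\gamma=|C|$. Each gap of the mask longer than $x$ contributes to $C$ one arc, shorter than that gap by $x$. So if $C$ consists of $l$ arcs, then
$$l\le L,\qquad\Delta:=q-\gamma\ge lx.\tag{9}$$

Let $I$ be the measure of the set of pairs in $C^2$ at distance less than $H$. An arc of length $t$ contributes at least $2Ht-H^2$ to $I$. For $t<H$ this holds because $t^2\ge2Ht-H^2$. Hence
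$$I\ge\max(0,\ 2H\gamma-lH^2).$$

Before conditioning, a given pair of points is at distance less than $H$ with probability $2H$. Two distinct pairs both have this property with probability $4H^2$. So the conditioning event has probability at least $1-2\kappa H$. By Bonferroni's inequality, the probability that it holds and all points lie in $C$ is at most $\gamma^k-\kappa\gamma^{k-2}I+O(H^2)$. Dividing, and using $I\le2H$, we get
$$\Pr(\text{escape})\le\gamma^k+\kappa\gamma^{k-2}(2H\gamma^2-I)+O(x),\tag{10}$$
uniformly in the mask.

Put $\Lambda=12\kappa/q^{k-1}$. If $\Delta\ge\Lambda h$, then $\gamma^k\le q^k-q^{k-1}\Delta$, and (10) is at most $q^k-4\kappa h+O(x)$. This suffices for both (a) and (b).

If $\Delta<\Lambda h$, then $lH^2=O(h)$ by (9). Expanding (10) at $\gamma=q$ gives
$$\Pr(\text{escape})\le q^k-2\kappa yq^{k-1}H+q^{k-2}\big(\kappa lH^2-kq\Delta\big)+O(x).\tag{11}$$

For $H=h$ we have $\kappa lH^2=kqlx\le kq\Delta$. So (11) matches (8), which proves (a).

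For $H=4h$ and $L\le yq/(4h)$ we have $lH^2\le4yqh$. So (11) is at most $q^k-4\kappa yq^{k-1}h+O(x)$, which proves (b). ∎

### C. Proof of Theorem 3

**(a)** Fix $l$. The Invader places $l$ intervals of width $y/l$ independently and uniformly in $[0,1]$. With probability $O(1/k)$ two of them meet, and in that case he uses an arbitrary mask instead.

Against fixed bands, each interval is detected with probability at most
$$\frac{k(x+y/l)}{1-y/l}=\xi+\frac\eta l+O(1/k).$$
These events are independent. So he escapes with probability at least $(1-\xi-\eta/l)_+^l-O(1/k)$.

**(b)** Put $D=1/e$ and $\lambda=k-k^{2/3}$. Rescale the spectrum to $[0,\lambda]$. The widths become $\xi'=\lambda x\le\xi$ and $\eta'=\lambda y\le\eta$.

*The strategy.* Take a Poisson process of intensity $e$ on $\mathbb R$. Retain a point $t$ if there is no Poisson point in $[t-D,t)$. This is the construction of [11, Theorem 3]. The retained points have intensity $e\cdot e^{-eD}=1$. Their pair density is $0$ at distances below $D$ and $1$ at distances above $D$. Hence the number of them in an interval has variance at most its mean.

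For each retained $t\in[0,\lambda+\xi']$, the Scanner scans $[t-\xi',t]$, shifted into the spectrum if it protrudes. He discards or adds bands to have exactly $k$. By Chebyshev's inequality, he has to discard with probability $O(k^{-1/3})$. Outside this event, a mask $A$ escapes only if the set
$$B=A+[0,\xi']$$
contains no retained point. If $J_1,\dots,J_l$ are the components of $B$, then
$$\sum_i|J_i|\ge\eta'+l\xi'.\tag{12}$$

*The probability that $B$ is avoided.* Let $z(t)$ be the probability that $B\cap(-\infty,t]$ contains no retained point. A Poisson point $s\in B$ is the first retained point of $B$ exactly when both of the following hold:

- $[s-D,s)$ contains no Poisson point;
- $B\cap(-\infty,s-D)$ contains no retained point.

These two events depend on disjoint parts of the Poisson process. Mecke's formula therefore gives the following identity (compare [11, Eq. (15)]):
$$1-z(t)=\int_{B\cap(-\infty,t]}z(s-D)\,ds.\tag{13}$$

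Let $t$ be an interior point of $J_i$ at distance $v$ from its left end, and put $\rho=\min(v,D)$. Since $z$ is nonincreasing, (13) gives
$$z(t)\le z(t-\rho)-\rho\,z(t-D)\le(1-\rho)\,z(t-D).$$
Thus $z'(t)=-z(t-D)\le-z(t)/(1-\rho)$. Define
$$c(v)=\int_0^v\frac{ds}{1-\min(s,D)}.$$
This function is convex and increasing, and it equals $-\ln(1-v)$ on $[0,D]$. Integrating the differential inequality over each $J_i$, and then using Jensen's inequality and (12), we obtain
$$z(\infty)\le\exp\Big(-\sum_ic(|J_i|)\Big)\le e^{-g(l)},\qquad g(l)=l\,c\Big(\xi'+\frac{\eta'}l\Big).$$

*The best number of pieces.* Under either hypothesis $\xi'<D$. Put $l_0=\eta'/(D-\xi')$. For integers $l\ge l_0$,
$$e^{-g(l)}=(1-\xi'-\eta'/l)^l\le\Phi(\xi',\eta').$$
If $\xi+\eta\le D$, then $l_0\le1$ and this covers every $l$.

Otherwise $\xi'\le\xi_0$, which is equivalent to
$$\Big(1-\frac{D+\xi'}2\Big)^2\ge1-D,\qquad\text{that is,}\qquad g(2l_0)\le g(l_0).$$
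The function $g$ is convex on $(0,\infty)$, being the perspective of a convex function. If $1\le l<l_0$, choose an integer $l'\in[l_0,2l_0]$. Convexity gives $g(l')\le g(l_0)\le g(l)$. So again $e^{-g(l)}\le\Phi(\xi',\eta')$.

We conclude that $Q_k\le\Phi(\xi',\eta')+O(k^{-1/3})$. The function $\Phi$ is continuous for $\xi>0$, since its $l$th term is continuous and at most $(1-\xi)^l$. As $(\xi',\eta')\to(\xi,\eta)$, this bound and (a) prove (b).

**(c)** The $l$th term of $\Phi(1-\varepsilon,\varepsilon)$ is $\varepsilon^l(1-1/l)^l$. So $\Phi=\varepsilon^2/4<\varepsilon/40$.

Rescale the spectrum to $[0,k]$. With probability $4/5$ the Invader uses $[t,t+\varepsilon]$. With probability $1/5$ he uses
$$[t,\ t+\varepsilon/2]\cup[t+1,\ t+1+\varepsilon/2].$$
In each case $t$ is uniform over its admissible range.

Fix the Scanner's bands and order them from left to right. Let $d_0,\dots,d_k$ be the signed lengths of the gaps before, between and after them, so that $\sum_id_i=k\varepsilon$. The first mask escapes with probability at least
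$$\alpha=\frac1k\sum_i(d_i-\varepsilon)_+.$$

Call a gap *good* if $|d_i-\varepsilon|\le\varepsilon/8$. Since $\sum_i|d_i-\varepsilon|=2k\alpha+\varepsilon$, at most $16k\alpha/\varepsilon+8$ gaps are not good. Hence there are at least $k-32k\alpha/\varepsilon-16$ pairs of consecutive good gaps.

If such a pair starts at $s$, its two gaps contain $(s,\ s+7\varepsilon/8)$ and $(s+1+\varepsilon/8,\ s+1+3\varepsilon/4)$. The second mask then escapes for all $t\in(s+\varepsilon/8,\ s+\varepsilon/4)$. These ranges of $t$ are disjoint for different pairs, so the second mask escapes with probability at least $\varepsilon/8-4\alpha-2\varepsilon/k$.

In the mixture the terms in $\alpha$ cancel, leaving at least $\varepsilon/40-O(1/k)$. ∎

### D. Proof of Theorem 4

Put $a=1-\xi$ and $T_j(\eta)=(a-\eta/j)_+^j$. On $(0,ja)$, the ratio $T_{j+1}/T_j$ has logarithmic derivative
$$\frac1{a-\eta/j}-\frac1{a-\eta/(j+1)}>0,$$
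and it increases from $a<1$ to $\infty$. This gives the unique root $\eta_j$.

For fixed $\eta>0$, the function $j\ln(a-\eta/j)$ is strictly concave in $j>\eta/a$. So $T_j(\eta_j)=T_{j+1}(\eta_j)$ implies $T_{j+2}(\eta_j)<T_{j+1}(\eta_j)$. Hence $\eta_j<\eta_{j+1}$.

Now fix $l$ and $0<\eta<la$. Apply the inequality of arithmetic and geometric means to $\eta+f$ and $l$ copies of $a-\eta/l$:
$$(\eta+f)\,T_l(\eta)\le\Big(\frac{la+f}{l+1}\Big)^{l+1}=T_{l+1}(\zeta).$$
Equality holds only at $\eta=l\zeta/(l+1)$. For $\eta\ge la$ the left side is zero.

It remains to maximize $T_{l+1}(\zeta)$ over $l\ge1$. For $j\ge2$, the difference $T_{j+1}(\zeta)-T_j(\zeta)$ has the sign of $\zeta-\eta_j$. Since the $\eta_j$ increase, the unique maximizer is the stated $l$. ∎
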